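# Nonparametric Model Checking and the Cost of Nuisance Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a response has regression function $m_1(Z)+g(X)$, and we wish to test $g=0$ when $m_1$ and the covariate distribution are unknown. We find the minimax separation rate, up to constants, for all dimensions and degrees of smoothness, provided the density of $Z$ is as smooth as $m_1$. The rate has four regimes and, on one critical set, a necessary logarithmic factor. Under the smoothness assumed by Zambom and Akritas, whose ANOVA-type test detects effects of size $n^{-1/4}$ with $d\le4$ covariates, the rate is $n^{-2/5}$ for $d\le7$ and $n^{-4/(d+3)}$ for $d\ge7$. Thus the order $n^{-1/4}$ is attainable exactly when $d\le13$. For $d\ge7$, an unknown Lipschitz effect is detectable at a rate that cannot in general be improved even if its shape is known. The optimal test learns the few directions in which the residuals can be seriously biased, and undersmooths only in those.

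**Keywords:** Significance testing; additive alternatives; minimax separation rate; undersmoothing; spectral thresholding.

## 1 Introduction

Given covariates $Z$ and $X$ of total dimension $d$, write $m(Z,X)=E(Y|Z,X)$. To test whether a univariate $X$ can be dropped, Zambom and Akritas (2012a) regress $Y$ on $Z$ with a kernel estimator and apply a one-way ANOVA to the residuals, with cells defined by $X$. They assume two derivatives for the null regression function $m_1$ and for the marginal density of $Z$. They assume no smoothness for the conditional density of $X$ given $Z$. Their theory covers Lipschitz additive alternatives of size $n^{-1/4}$ and requires $d\le4$.

In this construction the search for an effect is one-dimensional, and $d$ enters only through the removal of $m_1$. It is natural to ask how much of the restriction on $d$ belongs to the problem itself. How small an additive effect can be detected in dimension $d$?

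Two costs are understood separately. One is the cost of searching over the unknown shape of the effect (Ingster and Suslina, 2003). The other is the cost of removing a rough nuisance function when the target is a single number (Robins et al., 2008, 2009). In the estimation of heterogeneous treatment effects the two costs compound (Kennedy et al., 2024; Liu and Neykov, 2026). If they did so here, the rate for large $d$ would be $n^{-4/(d+4)}$. Residuals computed with one very small bandwidth do attain that rate.

This paper has two aims. The first is to show that the costs need not compound. The bias of the residuals reaches the cells through the conditional expectation operator from $Z$ to $X$. This operator is Hilbert–Schmidt, so the bias can be large in only a few directions. These directions can be learned even though the conditional density cannot be estimated uniformly. Giving each direction its own bandwidth yields $n^{-4/(d+3)}$. The second aim is to determine exactly when this is possible. We prove matching lower bounds in every case, and they hold already for normal errors.

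Section 2 describes the model and the test, and states the upper and lower bounds. Section 3 compares the rates with earlier work. Proofs are in the Appendix.

## 2 Optimal Model Checking

### 2.1 The Hypothesis and the Test Statistic

Let $O_i=(Y_i,Z_i,X_i)$, $i=1,\dots,n$, be iid, with $Z\in[0,1]^q$, $X\in[0,1]^r$, $d=q+r$, and
$$Y=m_1(Z)+g(X)+\zeta,\qquad E(\zeta|Z,X)=0,\qquad \int g=0.$$
Let $f$ be the density of $(Z,X)$ and $f_1$ that of $Z$.

For $a>0$, the Hölder–Zygmund ball $\mathcal H^a(B)$ consists of the continuous functions bounded by $B$ whose differences of order $\lfloor a\rfloor+1$, with any step $\delta$, are bounded by $B|\delta|^a$. Up to the value of $B$, this is the Hölder ball for noninteger $a$, and it contains the Hölder ball for integer $a$. Let $\mathcal H^0(B)$ consist of the measurable functions bounded by $B$.

Fix $s,\beta>0$, $t\ge0$ and $B\ge2$. We assume throughout that

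1. $1/B\le f\le B$ and $E(Y^2|Z,X)\le B$;
2. $m_1,f_1\in\mathcal H^s(B)$ and $g\in\mathcal H^\beta(B)$;
3. $f(\cdot,x)\in\mathcal H^t(B)$ for every $x$.

The errors may be heteroscedastic, and the third assumption is void when $t=0$. With $\|\cdot\|$ the $L^2$ norm, the hypotheses are
$$H_0:\ g=0,\qquad H_1(\rho):\ \|g\|\ge\rho .$$

Set
$$\gamma=\frac r\beta,\qquad \kappa=\frac q{s+t},\qquad \tau=\frac t{s+t},$$
$$b=\operatorname{median}\Big\{2,\ \gamma+4\tau,\ 2+\frac\gamma2\Big\},\qquad \lambda=\max\Big\{2+\frac\gamma2,\ \frac{\kappa+b}2\Big\}.$$
Call the parameters *critical* if $q=4s$ and $2\le\gamma+4\tau<2+\gamma/2$. In that case $\kappa=4-4\tau>2+\gamma/2=\lambda$ and $t<s$. The separation rate will be
$$\rho_n=\begin{cases}\big(n^{-1}\log^{3/2}n\big)^{1/\lambda}&\text{in the critical case},\\ n^{-1/\lambda}&\text{otherwise}.\end{cases}\tag{1}$$

To construct the test, put $\nu=n/7$ and take six disjoint subsamples with independent Poisson$(\nu)$ sizes. Accept $H_0$ if the sizes add up to more than $n$. This has probability $o(1)$, so the subsamples may be treated as independent Poisson processes. Arrange them in three pairs, and write $(S,S')$ for a generic pair.

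**Residuals.** Let $h_k=2^{-k}$. Let $\Pi_k$ be the $L^2[0,1]^q$ projection on the piecewise polynomials of degree $\lfloor s\vee t\rfloor$ on the dyadic cubes of side $h_k$, which we call cubes of level $k$. Put $D_k=\Pi_{k+1}-\Pi_k$. Operators and their kernels share the same symbol. Let $k_0$ be the least integer with $\nu h_{k_0}^q\le1$, and let $K$ be the least integer $K\ge k_0$ with $h_K^{s+t}\le\rho_n$.

For a small constant $\eta\in(0,1]$, divide $[0,1]^r$ into $\lfloor(\eta^4\rho_n^{-\gamma})^{1/r}\rfloor^r$ equal cubic cells. Let $\phi=(\phi_1,\dots,\phi_J)^T$ be an orthonormal basis of the piecewise polynomials of degree $\lfloor\beta\rfloor$ on these cells. Define
$$\hat\theta_k=\frac1{\nu^2}\sum_{i\in S}\sum_{j\in S'}\Pi_k(Z_i,Z_j)(Y_i-Y_j)\phi(X_i),\qquad\theta_k=E\hat\theta_k .$$
The inner sum is a Nadaraya–Watson residual multiplied by its denominator. Hence $\hat\theta_k$ plays the role of the vector of cell means in the ANOVA. Its bias is small at $k=K$, and its variance is small at $k=k_0$.

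**Directions of possible bias.** For $\ell=1,2,4,8,\dots$ with $\ell\le K-k_0$, set $I_\ell=\{k\ge k_0:\ell\le K-k<2\ell\}$. These blocks partition $\{k_0,\dots,K-1\}$. With $O'$ an independent copy of $O$, define
$$\Psi_\ell(O,O')=\sum_{k\in I_\ell}h_k^{2s}D_k(Z,Z')\,(1+YY')\,\phi(X)\phi(X')^T,$$
$$\Gamma_\ell=E\Psi_\ell(O,O'),\qquad e_\ell^2=\frac J{\nu^2}\sum_{k\in I_\ell}h_k^{4s-q}.$$

We estimate $\Gamma_\ell$ from the first pair of subsamples. For a cube $Q$ of level $k_0$ and a unit vector $w$, let
$$U_Q(w)=\nu^{-2}\sum_{i\in S}\sum_{j\in S'}w^T\Psi_\ell(O_i,O_j)w\,I(Z_i\in Q),$$
and let $\bar U_Q(w)$ be this number clipped to $[-e_\ell/J,e_\ell/J]$. Take a $1/4$-net $\mathcal N$ of the unit sphere with at most $9^J$ points. Let $\hat\Gamma_\ell$ minimize
$$\max_{w\in\mathcal N}\Big|w^T\Gamma w-\sum_Q\bar U_Q(w)\Big|$$
over symmetric matrices $\Gamma$. With $C_0$ the constant of Lemma A.2, put
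$$\omega_\ell=\eta^2\rho_n^2/\ell^2+C_0e_\ell .$$
If
$$\kappa+2+\gamma/2>2\lambda,\tag{2}$$
let $P_\ell$ project on the eigenvectors of $\hat\Gamma_\ell$ with eigenvalues above $2\omega_\ell$. Otherwise let $P_\ell$ be the identity.

**The statistic.** Set
$$\tilde\theta=\hat\theta_{k_0}+\sum_\ell P_\ell\sum_{k\in I_\ell}(\hat\theta_{k+1}-\hat\theta_k).\tag{3}$$
Compute $\tilde\theta^{(1)}$ and $\tilde\theta^{(2)}$ from the two remaining pairs, with the same $P_\ell$. The test rejects for large values of
$$T=\tilde\theta^{(1)T}\tilde\theta^{(2)}.$$
Like $MST-MSE$, this is a between-cell sum of squares from which the squares of individual errors have been removed.

### 2.2 Asymptotic results

#### 2.2.1 Level and power

**Theorem 2.1.** *For every $\alpha\in(0,1)$ there are constants $\eta,C_1,C_2$, depending only on $\alpha,q,r,s,t,\beta,B$, such that the following holds for all large $n$. The test that rejects when $T>C_1\rho_n^2$ has rejection probability at most $\alpha$ throughout $H_0$, and at least $1-\alpha$ throughout $H_1(C_2\rho_n)$.*

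#### 2.2.2 Undetectable local alternatives

**Theorem 2.2.** *For every $\alpha\in(0,1)$ there is $c>0$ such that, for all large $n$, every test satisfies*
$$\sup_{H_0}P(\text{reject})+\sup_{H_1(c\rho_n)}P(\text{accept})\ge1-\alpha .$$
*This remains true if $Z$ is known to be uniform and $\zeta$ is known to be normal, independent of the covariates, with unknown variance.*

*If $2\lambda=\kappa+2$ and the parameters are not critical, it remains true even if $\zeta\sim N(0,1)$ and the alternative is restricted to $g=c\rho_nu$, for a certain known smooth function $u$ that does not depend on $n$.*

Thus (1) is the minimax separation rate. Outside the critical case the functions used in the lower bound have bounded classical Hölder norms, so the same rate holds for the classical classes.

The exponent has a simple reading. About $n^2\rho^\kappa$ pairs of observations are close enough in $Z$ to keep the bias below $\rho$, and $\rho^{-b}$ such pairs are needed. Measuring one direction takes $\rho^{-2}$ pairs. Beyond that, one either learns the directions of the bias, which takes $\rho^{-\gamma-4\tau}$ pairs, or undersmooths in all directions, which takes $\rho^{-2-\gamma/2}$.

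The smoothness assumed by Zambom and Akritas (2012a) corresponds to $r=1$, $s=2$, $t=0$, $\beta=1$. Then $b=2$ and $\lambda=\max\{5/2,(d+3)/4\}$, which gives the following.

**Corollary 2.1.** *For $r=1$, $s=2$, $t=0$ and $\beta=1$, the minimax separation rate is*
$$\max\{n^{-2/5},\,n^{-4/(d+3)}\}.$$
*Additive alternatives of size $n^{-1/4}$ can be detected uniformly, with both error probabilities tending to zero, if $d\le12$. They are of the boundary order if $d=13$. If $d\ge14$, no test is asymptotically better than guessing in the worst case, even when $g$ has a known shape and the errors are standard normal.*

### 2.3 Practical considerations

The net $\mathcal N$ has exponential size. It can be avoided whenever $2\lambda>\kappa+\gamma+4\tau$, which covers all of Corollary 2.1.

Let $V_Q$ be the symmetric matrix of the quadratic form $U_Q$. Applying Lemma A.1 to each coordinate of $V_Qw$ shows that $v=\|\sum_QEV_Q^2\|_{op}\le Ce_\ell^2$. Put $\psi_0(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. For independent symmetric $J\times J$ matrices and $a,x>0$, Minsker (2018) proves
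$$P\Big(\Big\|\sum_Q\{a^{-1}\psi_0(aV_Q)-EV_Q\}\Big\|_{op}\ge x\Big)\le2J\exp(-ax+a^2v/2).$$
The choice $a=\sqrt{\log n}/e_\ell$ gives a polynomial-time estimator of $\Gamma_\ell$ with error $Ce_\ell\sqrt{\log n}$. Use this error in place of $C_0e_\ell$ in $\omega_\ell$. The proof then needs (13) with an extra factor $\log n$ on its left side. Under the stated condition, (13) holds with a power of $n$ to spare.

The test requires the smoothness indices and $B$, and its critical value is conservative. We do not address adaptation, sharp constants or finite-sample performance.

## 3 Comparisons: Model Checking Procedures

### 3.1 Brief literature review

One group of significance tests is built on density-weighted residuals, a device we borrow. See Fan and Li (1996), Lavergne and Vuong (2000), and Lavergne, Maistre and Patilea (2015). The ANOVA-type test was extended to groups of covariates and to local polynomial residuals by Zambom and Akritas (2012b). In our notation their bandwidth conditions require $q<2s$. Lundborg et al. (2024) obtain a minimax optimal test against general alternatives under sufficient smoothness. There the alternative itself is a function of all $d$ covariates.

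A second group concerns additive models. Fan and Jiang (2005) treat testing when all components are univariate. Wahl (2014) gives conditions under which $g$ can be estimated as well as if a complex nuisance component were known. He uses the Hilbert–Schmidt property of the conditional expectation operator to bound a variance term. Our trace bound in Lemma C.2 is a form of that property.

The work closest to ours in the rough regime uses higher-order influence functions. Projection kernels of rank larger than $n$, mixtures of jointly perturbed nuisance functions, and the rate $n^{-2/(\kappa+2)}$ for a scalar target come from Robins et al. (2008, 2009). For heterogeneous treatment effects, Kennedy et al. (2024) and Liu and Neykov (2026) prove that the compounded estimation rate, $n^{-2/(\kappa+2+\gamma)}$ in our notation, is minimax in the rough regime. Bonvini and Kennedy (2022) give higher-order upper bounds for dose-response curves.

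Three further tools have earlier sources. Direction-by-direction robust estimation of a matrix appears in Catoni and Giulini (2017). The telescoping in (3) resembles multilevel Monte Carlo (Giles, 2008). Shen et al. (2020) match normal moments in lower bounds for random design regression. To our knowledge, the spectral choice of bandwidths and the rate (1) are new.

### 3.2 Comparison of rates

If $m_1$ is known, the rate is $n^{-2/(4+\gamma)}$. Outside the critical case, $\rho_n$ is the larger of this oracle rate and
$$\begin{cases}n^{-2/(\kappa+2)},&\gamma+4\tau\le2,\\ n^{-2/(\kappa+\gamma+4\tau)},&2\le\gamma+4\tau\le2+\gamma/2,\\ n^{-2/(\kappa+2+\gamma/2)},&\gamma+4\tau\ge2+\gamma/2 .\end{cases}$$
The last line is the testing analogue of the compounded rate. Our proof with every $P_\ell$ equal to the identity shows that a single bandwidth always attains the larger of that line and the oracle rate. Theorem 2.1 improves on this by a power of $n$ exactly when $\kappa>2+\gamma/2$ and $\gamma+8\tau<4$. In particular, the improvement requires the conditional density of $X$ to be rougher in $z$ than $m_1$.

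**Table 1.** Exponent $a$ of the detectable size $n^{-a}$ in the setting of Corollary 2.1.

| $d$ | 4 | 6 | 7 | 9 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|
| Zambom and Akritas (2012a) | 1/4 | – | – | – | – | – | – |
| Single bandwidth | 2/5 | 2/5 | 4/11 | 4/13 | 1/4 | 4/17 | 2/9 |
| Minimax | 2/5 | 2/5 | 2/5 | 1/3 | 4/15 | 1/4 | 4/17 |

The first row is a result for fixed $m_1$ and $f$. The other rows are uniform, and they assume bounds on the joint density, which the first does not.

The critical case already occurs with three covariates. If $q=2$, $r=1$, $t=0$ and $s=\beta=1/2$, the minimax rate is $n^{-1/3}\sqrt{\log n}$, while the oracle rate is $n^{-1/3}$.

# Appendix

Throughout, $n$ is large. The constant $C$ depends only on $q,r,s,t,\beta,B$, and $C_\eta$ may also depend on $\eta$.

## A Auxiliary Results

We use two standard facts (Triebel, 1983, 2006; Dekel and Leviatan, 2004).

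- If $0\le a\le a'$, the product of members of $\mathcal H^a(B)$ and $\mathcal H^{a'}(B)$ lies in $\mathcal H^a(C)$.
- A member of $\mathcal H^a(B)$ is uniformly within $Ch^a$ of its projection on piecewise polynomials of a fixed degree at least $\lfloor a\rfloor$ on cubes of side $h$.

**Lemma A.1.** *Let $\Psi(O,O')$ be real, square integrable, and zero unless $Z$ and $Z'$ lie in the same cube of level $k_0$. For such cubes $Q$, the variables $U_Q=\nu^{-2}\sum_{i\in S,j\in S'}\Psi(O_i,O_j)I(Z_i\in Q)$ are independent, and*
$$\sum_QEU_Q=E\Psi,\qquad\sum_QEU_Q^2\le C\nu^{-2}E\Psi^2 .$$

*Proof.* The restrictions of a Poisson process to disjoint sets are independent. With $\Psi_Q=\Psi I(Z\in Q)$, the Poisson moment formulas give $EU_Q=E\Psi_Q$ and
$$EU_Q^2=(E\Psi_Q)^2+\nu^{-1}E\{E(\Psi_Q|O)^2+E(\Psi_Q|O')^2\}+\nu^{-2}E\Psi_Q^2 .$$
By Cauchy–Schwarz this is at most $\{P(Z\in Q)+\nu^{-1}\}^2E\Psi_Q^2$. Finally, $P(Z\in Q)\le B/\nu$. ∎

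For unit $w$ we have $E\{(1+Y^2)(w^T\phi(X))^2|Z\}\le C$. Also $\iint\Pi_k^2=\operatorname{rank}\Pi_k\le Ch_k^{-q}$. Hence, for $k\ge k_0$,
$$\operatorname{Var}(w^T\hat\theta_k)\le C/N_k,\qquad N_k=\nu^2h_k^q.\tag{4}$$

**Lemma A.2.** *There is $C_0$, depending only on $q,r,s,t,\beta,B$, such that $\|\hat\Gamma_\ell-\Gamma_\ell\|_{op}\le C_0e_\ell$ for all $\ell$, with probability tending to one uniformly over the model.*

*Proof.* The $D_k$ are mutually orthogonal projections, so $\iint(\sum_kh_k^{2s}D_k)^2\le C\sum_kh_k^{4s-q}$. Lemma A.1 gives $\sum_QEU_Q(w)^2\le Ce_\ell^2/J$. Clipping therefore changes the total mean by at most $(J/e_\ell)\sum_QEU_Q(w)^2\le Ce_\ell$. By Bernstein's inequality,
$$P\Big(\Big|\sum_Q\{\bar U_Q(w)-E\bar U_Q(w)\}\Big|>xe_\ell\Big)\le2\exp\Big(-\frac{Jx^2}{C(1+x)}\Big)\le2e^{-3J}$$
for a large constant $x$. Take a union bound over $\mathcal N$ and the $O(\log n)$ blocks, noting that $J$ grows as a power of $n$. On the resulting event, the minimizing property gives $|w^T(\hat\Gamma_\ell-\Gamma_\ell)w|\le Ce_\ell$ on $\mathcal N$. The operator norm of a symmetric matrix is at most twice this maximum. ∎

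The remaining lemmas serve the lower bound. Fix an integer $p\ge2$, to be chosen in terms of $q,r,s,t,\beta$. Let $W$ be standard normal, and let $H_l$ be the monic Hermite polynomials, so that $EH_l(W)H_{l'}(W)=l!\,I(l=l')$. By Gauss quadrature there is a finitely supported variable $W_0$ with the same first $4p$ moments as $W$.

Take a smooth $\psi$ supported in $[-1,1]^q$ with $\sum_{i\in\mathbb Z^q}\psi^2(z-i)=1$. A *field of scale $h$* is
$$\chi(z)=\sum_iW_{0,i}\,\psi(z/h-i),$$
where the $W_{0,i}$ are iid copies of $W_0$. It has three properties.

- Its derivatives of order $l\ge0$ are bounded by $C_lh^{-l}$.
- Its restrictions to sets mutually more than $2h$ apart, in the maximum norm, are independent.
- At each $z$, its first $4p$ moments are standard normal.

Fields on $[0,1]^r$ are defined in the same way.

**Lemma A.3.** *For every small enough $h'>0$ there is a random function $u$ on $[0,1]^r$ whose derivatives of order $l\ge0$ are bounded by $C_lh'^{-l}$, and such that*
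$$\int H_l(u)=0,\qquad1\le l\le2p.\tag{5}$$
*In particular, $\int u=0$ and $\|u\|=1$. For an independent copy $u'$, put*
$$R_{ll'}=\int H_l(u)H_{l'}(u'),\qquad R=\max_{1\le l,l'\le2p}|R_{ll'}|,\qquad\bar R=h'^{-r/2}R.$$
*Then $P(\bar R>x)\le Ce^{-x^2/C}$ for $x>0$.*

*Proof.* Let $U,U'$ be independent fields of scale $h'$. For $1\le l,l'\le4p$, the integrals $\int H_l(U)$ and $\int H_l(U)H_{l'}(U')$ have mean zero. They depend on $O(h'^{-r})$ independent coefficients, each of which can change them by at most $Ch'^r$. By McDiarmid's inequality they satisfy the tail bound claimed for $R$.

Put $R_0=\max_{1\le l\le4p}|\int H_l(U)|$. For $\mathbf c\in\mathbb R^{2p}$ let
$$u_{\mathbf c}=U+\sum_{i=1}^{2p}\mathbf c_iH_{i-1}(U),\qquad\Phi(\mathbf c)=\Big(\int H_l(u_{\mathbf c})\Big)_{l=1}^{2p}.$$
Then $|\Phi(0)|\le CR_0$. The Jacobian at zero has entries
$$l\int H_{l-1}(U)H_{i-1}(U)=l!\,I(l=i)+O(R_0),$$
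and the second derivatives of $\Phi$ are bounded on the unit ball. By the contraction principle, $\Phi$ has a zero with $|\mathbf c|\le CR_0$ whenever $R_0$ is below a fixed constant.

For small $h'$ this event has probability at least $1/2$. Condition on it and take $u=u_{\mathbf c}$. The derivative bounds are inherited from $U$, and the tail bound follows from $\|u-U\|_\infty\le CR_0$. ∎

**Lemma A.4.** *For $0<\varsigma<1$ let*
$$\pi_v(x)=\sum_{l=0}^p\frac{\varsigma^lH_l(v/\varsigma)H_l(x)}{l!}$$
*be the truncated Mehler kernel, and let $\varphi$ be a polynomial of degree at most $p$. For fixed $v$,*
$$E\{\pi_v(W)\varphi(W)\}=E\varphi\big(v+\sqrt{1-\varsigma^2}\,W\big).\tag{6}$$
*Suppose the moments of a random pair $(v,\mu)$ up to order $2p$ are those of a centered normal pair with $Ev^2=\varsigma^2$ and $Ev\mu=\rho$. Then, for every real $x$,*
$$E\{\pi_v(x)\varphi(\rho x-\mu)\}=E\varphi\big(\sqrt{E\mu^2-\rho^2}\,W\big).\tag{7}$$

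*Proof.* For $\varphi=H_l$, both sides of (6) equal $\varsigma^lH_l(v/\varsigma)$, by orthogonality and the generating function $\sum_lH_l(x)y^l/l!=e^{xy-y^2/2}$.

In (7) we may take $v=\varsigma W$ and $\mu=\rho W/\varsigma+W'$, where $W'$ is independent, centered and normal. Since $\pi_{\varsigma W}(x)=\pi_{\varsigma x}(W)$, relation (6) removes the factor $\pi$ and replaces $W$ by $\varsigma x+\sqrt{1-\varsigma^2}W$. The term $\rho x$ then cancels, leaving a centered normal variable of variance $E\mu^2-\rho^2$. ∎

Given $h>0$ and an integer $L\ge1$, join two of the points $Z_1,\dots,Z_n$ if they are within $2^Lh$ in the maximum norm. Call the connected components *clusters*. For a cluster $\mathcal C$ with $|\mathcal C|\ge2$, let $j(\mathcal C)$ be the least $j\in\{0,\dots,L-1\}$ such that two of its points are within $2^{j+1}h$.

**Lemma A.5.** *If the $Z_i$ are iid uniform and $n(2^Lh)^q\to0$, then for each fixed $A\ge1$, uniformly in $j$,*
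$$E\sum_{\mathcal C:\,|\mathcal C|\ge2,\ j(\mathcal C)=j}A^{|\mathcal C|}=O\{n^2(2^jh)^q\}.$$

*Proof.* Such a cluster has a spanning tree with an edge of length at most $2^{j+1}h$. By Cayley's formula, the expected number of these clusters of size $N$ is at most
$$\binom nNN^{N-1}(2^{j+2}h)^q(2^{L+1}h)^{q(N-2)} .$$
Use $\binom nNN^{N-1}\le(en)^N$ and sum the geometric series. ∎

## B Proofs of Theorems

**Proof of Theorem 2.1.** Write $\rho=\rho_n$. Condition on the first pair of subsamples, and suppose the event of Lemma A.2 holds. Let $\vartheta$ and $\Sigma$ be the conditional mean and covariance matrix of $\tilde\theta$.

By Lemmas C.1 and C.2, the Frobenius norm satisfies $\|\Sigma\|_F\le C_\eta\rho^2$, and $|\vartheta|\le C\rho$ under $H_0$. In general,
$$|\vartheta|\ge\frac{\|g\|}{2B^2}-C_\eta\rho-C\eta(\rho+\|g\|).$$
Fix $\eta$ so that $C\eta\le1/(4B^2)$. Then $|\vartheta|\ge\|g\|/(4B^2)-C\rho$. By independence of the two copies,
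$$ET=|\vartheta|^2,\qquad\operatorname{Var}T=2\vartheta^T\Sigma\vartheta+\|\Sigma\|_F^2\le C(\rho^2|\vartheta|^2+\rho^4).$$

Under $H_0$ we get $ET^2\le C\rho^4$, so the rejection probability is at most $C/C_1^2$. Given $C_1\ge1$, choose $C_2$ so that $|\vartheta|^2\ge2C_1\rho^2$ on $H_1(C_2\rho)$. The acceptance probability is then at most $4\operatorname{Var}T/|\vartheta|^4\le C/C_1$. Taking $C_1$ large completes the proof. ∎

**Proof of Theorem 2.2.** Put $\rho=c\rho_n$ with $c\le1$. It suffices to find priors on $H_0$ and $H_1(\rho)$ whose mixtures are within $Cc^{\lambda/2}+o(1)$ in total variation.

For a small constant $c_0$ and $0\le j<L$, set
$$h=(\rho/c_0^2)^{1/(s+t)},\qquad h'=(\rho/c_0)^{1/\beta},$$
$$\epsilon_j=c_0(2^jh)^s,\qquad a_j=\frac{\rho}{L\epsilon_j}=\frac{c_0h^t2^{-js}}L .$$
Take $L=1$ unless the parameters are critical. In the critical case take $L=\lceil\delta_1\log_2n\rceil$. Since then $t<s$ and $\kappa>\lambda=2+\gamma/2$, we can fix $\delta_1>0$ so small that $\epsilon_{L-1}$ is bounded by a negative power of $n$ and
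$$\epsilon_{L-1}\le a_{L-1},\qquad n(2^Lh)^q\to0,\qquad2^{(q+2s)L}n^2\rho^{\kappa+2+\gamma/2}\to0.\tag{8}$$
In all cases $\rho\le\epsilon_0$. Fix $p$ so that $\epsilon_{L-1}^{p+1}\le n^{-2}$ for large $n$. Neither $\delta_1$ nor $p$ depends on $c$ or $c_0$.

Let $\chi_j$ be independent fields of scales $2^jh$, and let $u$ be an independent function from Lemma A.3. Define
$$\mu=\sum_j\epsilon_j\chi_j,\qquad v=\sum_ja_j\chi_j,\qquad\varsigma^2=\sum_ja_j^2,\qquad\pi(z,x)=\pi_{v(z)}(u(x)).$$
For small $c_0$, Lemma A.4 applies to $(v(z),\mu(z))$ at each $z$.

We check that these functions belong to the model. By (5), $\int\pi(z,x)dx=1$. The expression $\varsigma^lH_l(v/\varsigma)$ is a homogeneous polynomial of degree $l$ in $(v,\varsigma)$. Hence the $z$-derivatives of $\pi-1$ of order $l\ge0$ are bounded by $C_lc_0h^{t-l}$, and $\pi(\cdot,x)-1\in\mathcal H^t(Cc_0)$. Similarly, $\rho u\in\mathcal H^\beta(Cc_0)$.

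The coefficients of $\chi_j$ in $\mu$ and in $\rho v-\mu$ are at most $\epsilon_j$ in absolute value. The differences of these two functions of order $l=\lfloor s\rfloor+1$ and step $\delta$ are therefore bounded by
$$C\sum_j\epsilon_j\min\{1,(|\delta|/(2^jh))^l\}\le Cc_0|\delta|^s .$$
So a small fixed $c_0$ places all the distributions below in the model.

Under all of them $Z$ is uniform, and we condition on $Z_1,\dots,Z_n$. In each part we bound the conditional $\chi^2$ divergence by
$$1+\chi^2\le E_{u,u'}\exp\{\Xi(1+\bar R+\bar R^2)\},\qquad E\Xi\le Cc^\lambda+o(1),\tag{9}$$
where $\Xi\ge0$ depends only on the $Z_i$. By Lemma A.3, this gives $\chi^2\le C\Xi$ when $\Xi$ is below a fixed constant. The conditional total variation is then always at most $C\sqrt\Xi$, and the theorem follows.

Below, $\varepsilon\sim N(0,1)$ and $W_0$ are drawn independently for each observation. Some null errors have the form $\varepsilon+aW_0$ with $0\le a\le\rho$. Taylor expansion of the normal density in $L^1$ shows that their law is within $C\rho^{p+1}\le Cn^{-2}$ of $N(0,1+a^2)$ in total variation. Replacing them by normal errors thus costs $o(1)$ for the whole sample.

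Densities are taken with respect to Lebesgue measure in $x$ and the standard normal law in $y$. The $N(m,1)$ density is then $\mathcal E(m)=e^{ym-m^2/2}$. Let $\mathcal E_p$ be its Taylor polynomial of degree $p$ in $m$. For a quantity involving $N$ observations, $O^*(a)$ means a bound
$$aC^N\exp\Big(C\sum_{i=1}^N|y_i|\Big).$$
The integral of such a quantity is at most $aC^N$, with a new $C$. All the densities below, and their reciprocals, are $O^*(1)$. For $|m|\le C\epsilon_{L-1}$,
$$\mathcal E(m)=\mathcal E_p(m)+O^*(n^{-2}).\tag{10}$$

*Part 1: Noncritical parameters with $\lambda=2+\gamma/2$.* Take uniform covariates. Compare the alternative $Y=\rho u(X)+\varepsilon$ with the null $Y=\rho W_0+\varepsilon$.

Expand $\mathcal E_p(\rho x)=\sum_{l=0}^pA_lH_l(x)$. By (10), $A_0=E\mathcal E_p(\rho W_0)$ is the null density up to $O^*(n^{-2})$. Also $A_l=O^*(\rho)$ for $l\ge1$. By (5), the product of the one-observation likelihood ratios for $u$ and $u'$ has null expectation at most $1+C(\rho^2R+n^{-2})$. So (9) holds with
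$$\Xi=Cn\rho^{2+\gamma/2}+C/n=Cc^\lambda+o(1).$$

*Part 2: Noncritical parameters with $2\lambda=\kappa+2$.* Here let $u$ be one realization from Lemma A.3, at a scale that does not depend on $n$. Under both hypotheses the covariates have density $\pi$. With $\mu'$ an independent copy of $\mu$, compare
$$Y=\rho u(X)-\mu(Z)+\varepsilon\qquad\text{with}\qquad Y=-\sqrt{1-\varsigma^2}\,\mu'(Z)+\varepsilon .$$
Both mixtures factor over clusters. Since $\kappa=2\lambda-2>\lambda$, we have $nh^q\to0$. Lemma C.3 gives $1+\chi^2\le e^\Xi$ with
$$\Xi=C/n+\rho^2\sum_{|\mathcal C|\ge2}C^{|\mathcal C|}.$$
By Lemma A.5, $E\Xi\le Cn^2\rho^{\kappa+2}+o(1)=Cc^{2\lambda}+o(1)$. This is (9) with $\bar R=0$.

*Part 3: All remaining parameters.* Again $\kappa>\lambda$, so Lemma A.5 applies. Under the alternative, $u$ is random, the covariates have density $\pi$, and $Y=\rho u(X)-\mu(Z)+\varepsilon$. Under the null, the covariates are uniform and
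$$Y=\rho v(Z)-\mu(Z)+\rho\sqrt{1-\varsigma^2}\,W_0+\varepsilon .$$
Given $u$, both mixtures factor over clusters. By Lemma C.4, the first inequality in (9) holds with
$$\Xi=n^{-2}\sum_{\mathcal C}C^{|\mathcal C|}+\sum_{|\mathcal C|\ge2}C^{|\mathcal C|}\big\{4^{sL}\rho^{2+\gamma/2}+a_{j(\mathcal C)}^4\rho^\gamma\big\}.$$
Lemma A.5 gives
$$E\Xi\le o(1)+C2^{(q+2s)L}n^2\rho^{\kappa+2+\gamma/2}+\frac{Cn^2\rho^{4+\gamma}}{L^4}\sum_{j<L}(2^jh)^{q-4s}.$$

For noncritical parameters, $L=1$, $2\lambda=\kappa+b$ and $b=\min\{\gamma+4\tau,2+\gamma/2\}$. The last term is then $Cn^2\rho^{\kappa+\gamma+4\tau}$. Thus $E\Xi\le Cn^2\rho^{\kappa+b}+o(1)=Cc^{2\lambda}+o(1)$.

For critical parameters, the middle term tends to zero by (8). The last term is $Cn^2\rho^{4+\gamma}/L^3\le Cc^{2\lambda}$. This proves (9) in all cases. ∎

## C Some Detailed Derivations

In the first two lemmas $\rho=\rho_n$. For a function $u$ on $[0,1]^r$, put
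$$F_u(z)=\int u(x)f(z,x)dx,\qquad G_u(z)=\int u(x)m(z,x)f(z,x)dx.$$
Thus $G_u=m_1F_u+F_{ug}$ and $G_1=m_1f_1+F_g$. For a unit vector $w$ and $u=w^T\phi$, the definitions give
$$w^T\theta_k=\langle G_u,\Pi_kf_1\rangle-\langle F_u,\Pi_kG_1\rangle,\tag{11}$$
$$w^T\Gamma_\ell w=\sum_{k\in I_\ell}h_k^{2s}\big(\|D_kF_u\|^2+\|D_kG_u\|^2\big).\tag{12}$$

**Lemma C.1.** *Under $H_0$, $|\theta_K|\le C\rho$. In general, $|\theta_K|\ge\|g\|/(2B^2)-C_\eta\rho$.*

*Proof.* Let $\Pi^\perp=I-\Pi_K$. Since $\langle m_1F_u,f_1\rangle=\langle F_u,m_1f_1\rangle$, the contribution of $m_1$ to (11) at $k=K$ is
$$\langle\Pi^\perp F_u,\Pi^\perp(m_1f_1)\rangle-\langle\Pi^\perp(m_1F_u),\Pi^\perp f_1\rangle .$$
The functions $F_u$, $m_1f_1$, $m_1F_u$ and $f_1$ have smoothness $t$, $s$, $s\wedge t$ and $s\vee t$, with norms at most $C$. So this contribution is at most $Ch_K^{s+t}\le C\rho$ in absolute value.

The contribution of $g$ is $\mathcal B(u,g)=\langle F_{ug},\Pi_Kf_1\rangle-\langle F_u,\Pi_KF_g\rangle$. This form is bilinear and bounded by $C\|u\|\|g\|$. Moreover,
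$$\begin{aligned}\mathcal B(g,g)&\ge\langle F_{g^2},f_1\rangle-\|F_g\|^2-Ch_K^s\|g\|^2\\&=\frac12\iiint\{g(x)-g(x')\}^2f(z,x)f(z,x')\,dx\,dx'\,dz-Ch_K^s\|g\|^2\\&\ge\frac{\|g\|^2}{2B^2}.\end{aligned}$$
The projection $\bar g$ of $g$ on the span of $\phi$ satisfies $\|\bar g\|\le\|g\|$ and $\|g-\bar g\|\le C_\eta\rho$. Pairing $\theta_K$ with the coefficient vector of $\bar g$ gives
$$|\theta_K|\,\|g\|\ge\mathcal B(g,g)-C_\eta\rho\|g\|.\qquad∎$$

**Lemma C.2.** *On the event of Lemma A.2,*
$$|\vartheta-\theta_K|\le C\eta(\rho+\|g\|),\qquad\|\Sigma\|_F\le C_\eta\rho^2 .$$

*Proof.* From (1) and the tuning,
$$n\ge\rho^{-2-\gamma/2},\qquad n^2\ge\rho^{-\kappa-b},\qquad J\le C\eta^4\rho^{-\gamma},$$
$$N_{k_0}\ge n/C,\qquad CN_K\ge\min(n,n^2\rho^\kappa)\ge\rho^{-2}.$$
If (2) fails, then $\tilde\theta=\hat\theta_K$ and $CN_K\ge\rho^{-2-\gamma/2}$. Hence $\vartheta=\theta_K$, and (4) gives $\|\Sigma\|_F\le C\sqrt J/N_K\le C\rho^2$. The same holds if $K=k_0$.

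Now assume (2) and $K>k_0$. Then $\kappa>2+\gamma/2$ and $b<2+\gamma/2$. It follows that
$$q>2(s+t),\qquad\gamma+4\tau\le b,\qquad t<s.$$
Also $h_K^{s+t}\asymp\rho$, and $h_k^s\ge\rho$ for $k_0\le k<K$.

*Ranks.* Sum (12) over the coordinate vectors and apply Bessel's inequality in $x$:
$$\begin{aligned}\operatorname{tr}\Gamma_\ell&\le\sum_{k\in I_\ell}h_k^{2s}\int\big\{\|D_kf(\cdot,x)\|^2+\|D_k(mf)(\cdot,x)\|^2\big\}dx\\&\le C\sum_{k\in I_\ell}h_k^{2(s+t)}\le C\rho^22^{4(s+t)\ell}.\end{aligned}$$
By Lemma A.2, unit vectors in the range of $P_\ell$ have $w^T\Gamma_\ell w\ge\omega_\ell$. Unit vectors in its kernel have $w^T\Gamma_\ell w\le3\omega_\ell$. Since $\Gamma_\ell$ is positive semidefinite,
$$\operatorname{rank}P_\ell\le\operatorname{tr}\Gamma_\ell/\omega_\ell\le C_\eta\ell^22^{4(s+t)\ell}.$$

*Covariance.* The map $V\mapsto\|\operatorname{Cov}V\|_F^{1/2}$ is a seminorm on random vectors, because it is the Schatten 4-norm of the operator $w\mapsto w^T(V-EV)$. The inner sum in (3) telescopes. By (4), its variance in each unit direction is at most $C2^{-q\ell}/N_K\le C\rho^22^{-q\ell}$. Therefore
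$$\begin{aligned}\|\Sigma\|_F^{1/2}&\le\frac{CJ^{1/4}}{\sqrt n}+C\rho\sum_\ell(\operatorname{rank}P_\ell)^{1/4}2^{-q\ell/2}\\&\le C\rho+C_\eta\rho\sum_\ell\ell^{1/2}2^{-(q/2-s-t)\ell}\le C_\eta\rho .\end{aligned}$$

*Bias.* For $k_0\le k<K$,
$$\|D_kf_1\|+\|D_kG_1\|\le C(h_k^s+\|g\|)\le Ch_k^s(1+\|g\|/\rho).$$
For a unit vector $w$ in the kernel of $P_\ell$, relations (11), (12) and Cauchy–Schwarz give
$$\begin{aligned}\Big|w^T\sum_{k\in I_\ell}(\theta_{k+1}-\theta_k)\Big|&=\Big|\sum_{k\in I_\ell}\big\{\langle D_kG_u,D_kf_1\rangle-\langle D_kF_u,D_kG_1\rangle\big\}\Big|\\&\le C\sqrt{\ell\omega_\ell}\,(1+\|g\|/\rho).\end{aligned}$$
Since $\theta_K-\vartheta=\sum_\ell(I-P_\ell)\sum_{k\in I_\ell}(\theta_{k+1}-\theta_k)$, it remains to prove $\sum_\ell\sqrt{\ell\omega_\ell}\le C\eta\rho$.

The first term of $\omega_\ell$ contributes $\eta\rho\sum_\ell\ell^{-1/2}\le C\eta\rho$, because $\ell$ runs over powers of two. For the second term it suffices to show that
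$$\Big\{\sum_\ell\ell^{1/2}\Big(\sum_{k\in I_\ell}h_k^{4s-q}\Big)^{1/4}\Big\}^4\le Cn^2\rho^{4+\gamma}.\tag{13}$$

- If $q<4s$, the left side is at most $CK^2h_{k_0}^{4s-q}$, which decays as a power of $n$. On the right, $n^2\rho^{4+\gamma}\ge1$.
- If $q>4s$, the left side is at most $Ch_K^{4s-q}\le C\rho^{4-4\tau-\kappa}$. Then (13) follows from $n^2\ge\rho^{-\kappa-b}\ge\rho^{-\kappa-\gamma-4\tau}$.
- If $q=4s$, the left side is at most $C\log^3n$. In the critical case $n^2\rho^{4+\gamma}=\log^3n$. Otherwise $\gamma+4\tau<2$, so $2\lambda\ge\kappa+2=6-4\tau>4+\gamma$, and $n^2\rho^{4+\gamma}$ grows as a power of $n$. ∎

The last two lemmas use the notation of the proof of Theorem 2.2. Fix a cluster $\mathcal C$. Let $P_u$ and $\bar P$ be the densities of $(X_i,Y_i)_{i\in\mathcal C}$ under the alternative, given $u$, and under the null. Both are averaged over the fields on $[0,1]^q$. A subscript $i$ means evaluation at the $i$th observation.

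**Lemma C.3.** *In Part 2, $\int(P_u-\bar P)^2/\bar P\le C^{|\mathcal C|}\rho^2$. If $|\mathcal C|=1$, the integral is at most $Cn^{-4}$.*

*Proof.* Write $a=a_0=\varsigma$, $\epsilon=\epsilon_0$ and $\chi=\chi_0$. Then $\rho=a\epsilon$ and $\pi_i=\sum_{l\le p}a^lH_l(\chi(Z_i))H_l(u_i)/l!$. We have
$$P_u-\bar P=E\prod_i\pi_i\,\mathcal E_i\{a\epsilon u_i-\epsilon\chi(Z_i)\}-E\Big[\prod_i\pi_i\Big]\,E\Big[\prod_i\mathcal E_i\{-\epsilon\sqrt{1-a^2}\,\chi(Z_i)\}\Big].$$
Hold the scale of $\chi$ fixed and regard this as a function of $(a,\epsilon)\in[0,1/2]^2$. It vanishes when $a=0$ and when $\epsilon=0$, and its mixed second derivative is $O^*(1)$. It is therefore $O^*(a\epsilon)=O^*(\rho)$.

For one observation, $E\pi_i=1$ and $E\mu^2-\rho^2=\epsilon^2(1-a^2)$. By (7), the difference vanishes when $\mathcal E$ is replaced by $\mathcal E_p$. By (10), it is $O^*(n^{-2})$. In both cases, square, divide by $\bar P$ and integrate. ∎

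**Lemma C.4.** *In Part 3, $\int P_uP_{u'}/\bar P\le1+Cn^{-2}$ if $|\mathcal C|=1$. If $|\mathcal C|\ge2$ and $j=j(\mathcal C)$, then*
$$\int\frac{P_uP_{u'}}{\bar P}\le1+C^{|\mathcal C|}\big(n^{-2}+4^{sL}\rho^2R+a_j^4R^2\big).$$

*Proof.* For the $i$th observation, expand the following polynomial in the real variable $x$:
$$\pi_{v_i}(x)\,\mathcal E_p(\rho x-\mu_i)=\sum_{l=0}^{2p}A_{il}H_l(x).\tag{14}$$
At $x=u_i$, this is the alternative density given the fields, up to $O^*(n^{-2})$. By (6),
$$A_{i0}=E_W\,\mathcal E_p\big(\rho v_i-\mu_i+\rho\sqrt{1-\varsigma^2}\,W\big).$$
Hence $A_{i0}$ is the null density given the fields, up to $O^*(n^{-2})$, and $A_{i0}=1+O^*(\epsilon_{L-1})$. By (7), the expectation of (14) over the fields does not depend on $x$. So $EA_{il}=0$ for $l\ge1$. This proves the claim for $|\mathcal C|=1$.

Let $|\mathcal C|\ge2$. The fields with index below $j$ take independent values at the points of $\mathcal C$. In the expectation of a product over $i\in\mathcal C$ we may therefore replace $A_{il}$ by
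$$\tilde A_{il}=E(A_{il}\,|\,\chi_j,\dots,\chi_{L-1}).$$
We claim that
$$\tilde A_{il}=O^*(a_j),\qquad l\ge1.\tag{15}$$

Let $\tilde v$, $\tilde\mu$ and $\tilde\varsigma^2$ be the sums defining $v$, $\mu$ and $\varsigma^2$, restricted to indices at least $j$. Then $\rho+|\mu-\tilde\mu|\le Ca_j$. For $L=1$ this follows from $\rho=a_0\epsilon_0$, and otherwise from (8). Replacing $\mathcal E_p(\rho x-\mu_i)$ by $\mathcal E_p(-\tilde\mu_i)$ thus changes the coefficients in (14) by $O^*(a_j)$. The Hermite generating function and the matching of moments give
$$E\{\varsigma^lH_l(v_i/\varsigma)\,|\,\chi_j,\dots,\chi_{L-1}\}=\tilde\varsigma^{\,l}H_l(\tilde v_i/\tilde\varsigma)=O(a_j^l),\qquad1\le l\le p.$$
This proves (15).

Let primes refer to an independent copy of the fields. Integrating over the $x_i$ and using (5),
$$\int P_uP_{u'}\,dx=E\prod_{i\in\mathcal C}\Big(\tilde A_{i0}\tilde A'_{i0}+\sum_{l,l'\ge1}\tilde A_{il}\tilde A'_{il'}R_{ll'}\Big)+O^*(n^{-2}).$$
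Expand the product in the $R_{ll'}$. The constant term is $\bar P^2+O^*(n^{-2})$. The linear term is $\sum_{i,l,l'}\alpha_{il}\alpha_{il'}R_{ll'}$, where, because $E\tilde A_{il}=0$,
$$\alpha_{il}=E\Big\{\tilde A_{il}\Big(\prod_{i'\ne i}\tilde A_{i'0}-1\Big)\Big\}=O^*(a_j\epsilon_{L-1})=O^*(2^{sL}\rho).$$
By (15) and the boundedness of $a_j^2R$, the remaining terms are $O^*(a_j^4R^2)$. The density $\bar P$ depends only on the $y_i$. Dividing by it and integrating completes the proof. ∎

## References

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Dekel, S. and Leviatan, D. (2004). Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. *Foundations of Computational Mathematics*, 4, 345–368.

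Fan, J. and Jiang, J. (2005). Nonparametric inferences for additive models. *Journal of the American Statistical Association*, 100, 890–907.

Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. *Econometrica*, 64, 865–890.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56, 607–617.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, 52, 793–816.

Lavergne, P., Maistre, S. and Patilea, V. (2015). A significance test for covariates in nonparametric regression. *Electronic Journal of Statistics*, 9, 643–678.

Lavergne, P. and Vuong, Q. (2000). Nonparametric significance testing. *Econometric Theory*, 16, 576–601.

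Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *The Annals of Statistics*, 52, 2851–2878.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *The Annals of Statistics*, 46, 2871–2903.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48, 3589–3618.

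Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.

Triebel, H. (2006). *Theory of Function Spaces III*. Birkhäuser.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zambom, A. and Akritas, M. (2012a). Nonparametric model checking and variable selection. arXiv:1205.6761.

Zambom, A. and Akritas, M. (2012b). Significance testing and group variable selection. arXiv:1205.6843.
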